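\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\mRK}{\hat m_{\mathrm{RK}}}
\newcommand{\mRQK}{\hat m_{\mathrm{RQK}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\bf Rational Kriging Converges Uniformly\\ in the Length Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

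\begin{document}
\maketitle

\begin{abstract}
This article proves that rational kriging converges without a good choice of the length scale. For the rational quadratic kernel, its error is bounded by the product of two computable quantities: the kriging standard deviation and the mean distance over which kernel regression averages. The inequality holds for every design, nonnegative weight vector, length scale and nugget, provided the function is Lipschitz on a complex strip. We deduce that on quasi-uniform designs with fill distance $h$, rational quadratic kriging with shape parameter $p>(d+1)/2$ approximates every real-analytic function with error $\mathcal O(he^{-b\theta/h})$, simultaneously for all length scales $\theta$ below a fixed constant. Earlier results for this predictor require $\theta/h\to0$, and no such bound can hold for ordinary kriging. We give a minimax lower bound of the same form. We also treat random designs with estimated anisotropy, and kernels of finite smoothness, including the Mat\'ern family.
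\end{abstract}

\noindent{\it Keywords: Computer experiments; Kernel regression; Length scale misspecification; Mean reversion; Rational radial basis functions.}

\section{Introduction}\label{sec:intro}

Kriging is the standard tool for emulating a deterministic computer model from a limited number of runs \citep{Santner}. Suppose a function $m$ on $\X=[0,1]^d$ has been evaluated at distinct points $\bx_1,\dots,\bx_n$, giving $y_i=m(\bx_i)$. For a correlation kernel $R$, let $\bR=[R(\bx_i,\bx_j)]_{i,j}$ and $\br(\bx)=[R(\bx,\bx_i)]_i$. The \textit{ordinary kriging} predictor is
\[
\hat m_{\mathrm{OK}}(\bx)=\hat\mu+\br(\bx)^\top\bR^{-1}(\by-\hat\mu\mathbf 1),\qquad \hat\mu=\frac{\mathbf 1^\top\bR^{-1}\by}{\mathbf 1^\top\bR^{-1}\mathbf 1}.
\]
The kernel contains a length scale $\theta$ that must be estimated, and a poor estimate can ruin the predictor. As $\theta\to0$, $\hat m_{\mathrm{OK}}$ tends to the sample mean at every point outside the design. For continuous $m$, its largest error over $\bx$ and $\theta$ is therefore at least half the range of $m$, whatever the sample size. This is known as mean reversion. Convergence theory usually fixes $\theta$ \citep{Wendland,WTW} or confines its estimate to a compact subset of $(0,\infty)$ \citep{Teckentrup}. For Mat\'ern interpolation on the torus, \citet{SanzAlonso} shows that the error stays large when $\theta$ is of the order of the spacing of the design.

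\citet{Joseph06} introduced limit kriging to reduce this sensitivity. It belongs to the family of \textit{rational kriging} predictors \citep{Joseph25},
\begin{equation}\label{eq:RK}
\mRK(\bx)=\frac{\br(\bx)^\top\bR_\gamma^{-1}\operatorname{diag}(\bR_\gamma\bc)\by}{\br(\bx)^\top\bc},\qquad \bR_\gamma=\bR+\gamma\mathbf I,
\end{equation}
where $\gamma\ge0$ is a nugget and $\bc$ is a weight vector. We take $\bc$ to be nonnegative and nonzero. \citet{SJ} defined \textit{rational quadratic kriging} (RQK) by the choices
\begin{equation}\label{eq:RQ}
R(\bx,\bx')=\left(1+\frac{\|\bx-\bx'\|_\bw^2}{\theta^2}\right)^{-p},\qquad c_i=\Big\{\sum_{j\ne i}R(\bx_i,\bx_j)\Big\}^{-1},
\end{equation}
with $\|\bx\|_\bw^2=\sum_kw_kx_k^2$, $w_k>0$ and $\sum_kw_k=1$. They estimate $(\theta,\bw)$ by cross-validation and report large gains over ordinary kriging.

Whether these predictors are really protected against a poor length scale has been settled only in narrow regimes. \citet{SJ} prove convergence on quasi-uniform designs, with rates for H\"older functions, when $\theta$ is of smaller order than the separation distance. There $\bR$ approaches the identity and RQK approaches kernel regression. \citet{Buhmann} analyze rational radial basis functions for a fixed kernel, with bounds involving native space norms that depend on $\theta$. \citet{DW} treat limit kriging with a compactly supported kernel and $\theta$ proportional to the fill distance, assuming a conjecture on the denominator. These results leave out the wide range between the design spacing and the size of the domain. In that range $\bR$ can be exponentially ill-conditioned, and an estimated length scale is free to fall there.

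In this article, we cover the whole range with a single inequality:
\[
|\mRK(\bx)-m(\bx)|\le C\,L\,\sigma(\bx)\,D(\bx).
\]
Here $L$ is a Lipschitz constant of $m$ on a complex strip, $\sigma(\bx)$ is the kriging standard deviation, and $D(\bx)$ is the mean distance over which kernel regression averages. The constant $C$ depends only on $d$ and $p$. Long length scales make $\sigma$ small and short ones make $D$ small, so the product is small throughout. The main step is a locality property of kriging that holds for arbitrary designs. The locality estimates we know of rely on a well-conditioned matrix or a quasi-uniform design \citep{Jaffard,HNW,SSO}, or contain constants that depend on the design \citep{Cai}.

Section~\ref{sec:error} presents the inequality. Section~\ref{sec:conv} derives convergence rates and lower bounds. Section~\ref{sec:kernels} treats other kernels, and Section~\ref{sec:concl} discusses what remains open. All proofs are in the Appendix.

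\section{The error of the rational kriging predictor}\label{sec:error}

In this section and the next, $R$ is the kernel in \eqref{eq:RQ} with $p>d/2$. The vector $\bc$ is arbitrary unless we write $\mRQK$, in which case $n\ge2$. Define the simple kriging weights, the kriging variance and the kernel regression weights by
\[
\boldsymbol\lambda(\bx)=\bR_\gamma^{-1}\br(\bx),\qquad \sigma^2(\bx)=1-\br(\bx)^\top\boldsymbol\lambda(\bx),\qquad a_i(\bx)=\frac{c_iR(\bx,\bx_i)}{\br(\bx)^\top\bc}.
\]
The simple kriging error of a function $u$ is $\mathcal Eu(\bx)=u(\bx)-\sum_j\lambda_j(\bx)u(\bx_j)$.

\citet{KJ} obtain rational kriging as a limit of kernel regressions applied to successive residuals. We use a one-step relation between the two methods.

\begin{proposition}\label{prop:identity}
For any function $m$, let $u_i(\bx)=\{m(\bx)-m(\bx_i)\}R(\bx,\bx_i)$. Then
\[
m(\bx)-\mRK(\bx)=\frac{\sum_ic_i\,\mathcal Eu_i(\bx)}{\br(\bx)^\top\bc}.
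\]
\end{proposition}

Without $\mathcal E$, the right side would be the error of the kernel regression estimator $\sum_ia_i(\bx)y_i$. The usual bound $|\mathcal Eu_i(\bx)|\le\sigma(\bx)\|u_i\|$ in the native space norm is too weak here. It does not decay as $\bx$ moves away from $\bx_i$, whereas the denominator does. The next lemma keeps both the factor $\sigma(\bx)$ and the decay.

\begin{lemma}[Kriging preserves decay on every design]\label{lem:local}
Let $0\le t\le2p$, $1/2<\kappa<1$ and $\bx_0\in\R^d$. Suppose $u$ is holomorphic near the set $\{\bz\in\mathbb C^d:\|\Im\bz\|_\bw\le\kappa\theta\}$, and on this set
\[
|u(\bz)|\le M\big(1+\|\Re\bz-\bx_0\|_\bw^2/\theta^2\big)^{-t/2}.
\]
There is $C=C(d,p,\kappa)$ such that, for every design, every $\gamma\ge0$ and every $\bx\in\R^d$,
\[
|\mathcal Eu(\bx)|\le CM\sigma(\bx)\big(1+\|\bx-\bx_0\|_\bw^2/\theta^2\big)^{-t/2}.
\]
\end{lemma}

The design may contain arbitrarily tight clusters, so $\boldsymbol\lambda(\bx)$ can be arbitrarily large. The proof never estimates it, and works with the orthogonal projection that defines kriging.

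Now define
\[
D(\bx)=\sum_{i=1}^na_i(\bx)\sqrt{\theta^2+\|\bx-\bx_i\|_\bw^2},\qquad
L_{\theta,\bw}(m)=\sup_{\|\Im\bz\|_\bw<\theta}\Big\{\sum_{k=1}^d\frac{|\partial_km(\bz)|^2}{w_k}\Big\}^{1/2},
\]
with $L_{\theta,\bw}(m)=\infty$ if $m$ has no holomorphic extension to the strip $\{\bz\in\mathbb C^d:\|\Im\bz\|_\bw<\theta\}$. This Lipschitz constant can only decrease as $\theta$ decreases. In contrast, the native space norm of a fixed nonzero function grows at least like $\theta^{-d/2}$.

\begin{theorem}[Product bound]\label{thm:product}
There is $C=C(d,p)$ such that, for every design, all $\bc$, $\theta$, $\bw$, $\gamma$, and every $m$ with $L_{\theta,\bw}(m)<\infty$,
\begin{equation}\label{eq:product}
|\mRK(\bx)-m(\bx)|\le C\,L_{\theta,\bw}(m)\,\sigma(\bx)\,D(\bx),\qquad\bx\in\X.
\end{equation}
\end{theorem}

For comparison, the error of kernel regression is at most $L_{\theta,\bw}(m)D(\bx)$. Lemma~\ref{lem:local} with $t=0$ bounds the error of ordinary kriging by $C\sigma(\bx)$ times the supremum of $|m-\hat\mu|$ on the strip. Rational kriging gains both factors at every point. On an uneven design, $\sigma$ can thus control the error in the dense regions while $D$ controls it in the sparse ones.

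The product $\sigma(\bx)D(\bx)$ also gives the shape of a valid error band. It is unchanged by rescaling $\bc$, and it stays bounded as $\theta\to0$ for every choice of $\bc$. It therefore avoids the divergence of the rational kriging variance noted by \citet{SJ}.

The proof of Theorem~\ref{thm:product} works for any strip of half-width $\kappa\theta$ with $\kappa>1/2$. A strip of half-width $\theta/2$ is necessary.

\begin{proposition}\label{prop:necessary}
Fix $\theta$, $\bw$ and $\gamma=0$. Suppose $m:\X\to\R$ satisfies $|\mRK-m|\le M\sigma D$ on $\X$ for all designs and all $\bc$, with one constant $M$. Then $m$ extends holomorphically to $\{\|\Im\bz\|_\bw<\theta/2\}$.
\end{proposition}

\section{Convergence uniformly in the length scale}\label{sec:conv}

Let $\|\cdot\|_\infty$ be the supremum norm on $\X$. The fill distance and separation distance are
\[
h_n=\sup_{\bx\in\X}\min_i\|\bx-\bx_i\|_\bw,\qquad q_n=\tfrac12\min_{i\ne j}\|\bx_i-\bx_j\|_\bw.
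\]
Write $B(\bx,r)=\{\bx'\in\X:\|\bx'-\bx\|_\bw\le r\}$ and $c(B)=\sum_{\bx_i\in B}c_i$. We call $\bc$ \textit{$(h,A)$-balanced} if
\[
\sup_{\bx\in\X}c(B(\bx,h))\le A\inf_{\bx\in\X}c(B(\bx,h)).
\]
This implies $h\ge h_n$, but allows individual weights to be very unequal. The rates involve
\[
\phi(h)=\begin{cases}
h,&p>(d+1)/2,\\
h\{1+\log_+(1/h)\},&p=(d+1)/2,\\
\max(h,h^{2p-d}),&d/2<p<(d+1)/2,
\end{cases}
\]
which is the classical rate of inverse-distance weighting \citep{Farwig}. Some statements restrict the hyperparameters to
\begin{equation}\label{eq:range}
0<\theta\le\bar\theta,\qquad\min_kw_k\ge w_0,
\end{equation}
where $\bar\theta$ and $w_0>0$ do not depend on $n$. No lower bound on $\theta$ is ever imposed.

\begin{theorem}[Bounds for balanced weights]\label{thm:balanced}
Suppose $\bc$ is $(h,A)$-balanced.
\begin{enumerate}
\item For all $\theta$, $\bw$ and $\gamma$, with $C=C(d,p)$,
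\[
\|\mRK-m\|_\infty\le CA\,L_{\theta,\bw}(m)\,\phi(h)\,(1+\sqrt\gamma\,\theta/h).
\]
\item If $\gamma=0$ and \eqref{eq:range} holds, then with $C,b>0$ depending only on $(d,p,\bar\theta,w_0)$,
\[
\|\mRK-m\|_\infty\le CA\,L_{\theta,\bw}(m)\,\phi(h)\,e^{-b\theta/h}.
\]
\end{enumerate}
\end{theorem}

For the rest of this section, $\gamma=0$.

\begin{corollary}[Deterministic designs]\label{cor:det}
Suppose either (i) the design is arbitrary and $c_i$ is the volume of the Voronoi cell of $\bx_i$ in $(\X,\|\cdot\|_\bw)$, or (ii) $h_n/q_n\le\rho$ and $\bc$ is the RQK vector. Under \eqref{eq:range},
\begin{equation}\label{eq:rate}
\|\mRK-m\|_\infty\le C\,L_{\theta,\bw}(m)\,\phi(h_n)\,e^{-b\theta/h_n}.
\end{equation}
The constants depend only on $(d,p,\bar\theta,w_0)$, except that in case (ii) $C$ also depends on $\rho$.
\end{corollary}

As $\theta\to0$, \eqref{eq:rate} gives the rate of inverse-distance weighting. For fixed $\theta$ it gives the exponential rate of kriging \citep{MN}. No intermediate length scale has a worse bound than the first of these. The next result shows that the form of the bound is right.

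\begin{proposition}\label{prop:lower}
Fix $\bw$.
\begin{enumerate}
\item There is $C=C(d,\bw)$ such that, for every $\theta>0$, every $n$-point design and every predictor $\hat m$ based on it,
\[
\sup_{m:\,L_{\theta,\bw}(m)\le1}\|\hat m-m\|_\infty\ge C^{-1}n^{-1/d}\exp(-C\theta n^{1/d}).
\]
\item Let $p\le(d+1)/2$, let $h_n/q_n\le\rho$, and let $m(\bx)$ be the first coordinate of $\bx$. There is $C=C(d,p,\rho,\bw)$ such that $\liminf_{\theta\to0}\|\mRQK-m\|_\infty\ge\phi(h_n)/C$ when $h_n\le1/C$.
\end{enumerate}
\end{proposition}

Quasi-uniform designs have $h_n$ of order $n^{-1/d}$. For $p>(d+1)/2$, RQK is therefore minimax optimal over $\{L_{\theta,\bw}(m)\le1\}$ at every $\theta\le\bar\theta$, up to the two constants in \eqref{eq:rate}. At the default value $p=(d+1)/2$ of \citet{SJ}, the logarithm in $\phi$ cannot be removed. It is also needed in their Corollary~1 for Lipschitz functions at this value of $p$.

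A bounded gradient on an infinite strip is a strong requirement. On quasi-uniform designs, analyticity near the cube is enough.

\begin{theorem}[Real-analytic functions]\label{thm:analytic}
Fix $\rho$ and $w_0$, and let $m$ be real analytic on a neighborhood of $\X$. There are $\bar\theta,b,C>0$ such that, under \eqref{eq:range}, every design with $h_n/q_n\le\rho$ satisfies
\[
\|\mRQK-m\|_\infty\le C\phi(h_n)e^{-b\theta/h_n}.
\]
If $m$ is entire, then $\bar\theta$ may be prescribed arbitrarily.
\end{theorem}

All four test functions of \citet{SJ} are real analytic. Since the theorem is uniform over \eqref{eq:range}, it applies to any estimate of $(\theta,\bw)$ in that range, including a poor local optimum of a cross-validation criterion.

We turn to i.i.d.\ designs. The results of \citet{SJ} for such designs assume that $\max_ic_i/\min_ic_i$ is bounded in probability. We cannot assume this. The closest pair of points is at a distance of order $n^{-2/d}$, and for small $\theta$ it receives a vanishing relative weight. The RQK weights are nevertheless balanced, up to logarithmic factors, at the scale
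\[
h_\bw=\max_{\emptyset\ne J\subseteq\{1,\dots,d\}}\Big(\frac{\log n}{n}\prod_{k\in J}\sqrt{w_k}\Big)^{1/|J|}\le\Big(\frac{\log n}{n}\Big)^{1/d}.
\]

\begin{theorem}[Random designs]\label{thm:random}
Let the design points be i.i.d.\ with a density bounded away from zero and infinity on $\X$. For all large $n$, with probability at least $1-1/n$, the following holds simultaneously for all $m$, $\theta$ and $\bw$:
\[
\|\mRQK-m\|_\infty\le C(\log n)^{2p+2}\,L_{\theta,\bw}(m)\,\phi(h_\bw).
\]
Here $C$ depends only on $d$, $p$ and the bounds on the density. Under \eqref{eq:range}, the right side may be multiplied by $e^{-b\theta/h_\bw}$, with $C$ and $b>0$ depending also on $\bar\theta$ and $w_0$.
\end{theorem}

The theorem shows what the factor weights can achieve in sparse problems. Suppose $m$ depends on $d_0$ inputs whose weights are at least $w_0$. Then $L_{\theta,\bw}(m)$ does not involve the other weights. If those are at most $(\log n/n)^{2/d_0}$, then $h_\bw\le(\log n/n)^{1/d_0}$. For $p\ge(d+1)/2$, the error is then at most $L_{\theta,\bw}(m)\,n^{-1/d_0}$ up to logarithmic factors, at every length scale.

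\section{Other correlation kernels}\label{sec:kernels}

\citet{SJ} ask about rational kriging with more general kernels. Analyticity of $m$ was needed above because the rational quadratic kernel is analytic. With a kernel of finite smoothness, finitely many derivatives suffice.

\begin{theorem}[Kernels of finite smoothness]\label{thm:kernels}
Let $R(\bx,\bx')=K(\|\bx-\bx'\|_\bw/\theta)$, where $K$ is a scale mixture of Gaussian correlation functions. Suppose its spectral density on $\R^d$ is comparable to $(1+|\omega|^2)^{-\nu-d/2}$ for some $\nu>0$. Let $m\in H^\tau(\X)$ with $\tau>\nu+d+1$, and assume \eqref{eq:range}.
\begin{enumerate}
\item Suppose $K(r)$ is comparable to $(1+r^2)^{-p}$ with $p>d/2$. Then \eqref{eq:product} holds for every design, $\bc$ and $\gamma$, with $\|m\|_{H^\tau}$ in place of $L_{\theta,\bw}(m)$. If $\gamma=0$ and $\bc$ is $(h,A)$-balanced, then
\[
\|\mRK-m\|_\infty\le CA\|m\|_{H^\tau}\,\phi(h)\,(1+\theta/h)^{1-\nu}.
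\]
\item Suppose $K$ is the Mat\'ern kernel with smoothness $\nu$, $\gamma=0$, $\bc=\mathbf 1$ and $h_n/q_n\le\rho$. Then
\[
\|\mRK-m\|_\infty\le C\|m\|_{H^\tau}\,h_n\,(1+\theta/h_n)^{1-\nu}.
\]
\end{enumerate}
The constants depend only on $(K,d,\tau,\bar\theta,w_0)$ and, in the second part, $\rho$.
\end{theorem}

The first part covers the integrable kernels in the confluent hypergeometric class \citep{MaBhadra}. The second gives Mat\'ern rational kriging the rate $h_n^{\min(1,\nu)}$ uniformly in $\theta\le\bar\theta$, together with the usual rate $h_n^\nu$ for fixed $\theta$.

\section{Conclusion}\label{sec:concl}

The error bound for rational kriging is the product of the bounds for kriging and kernel regression. As a result, the predictor converges however short the length scale is, and it keeps the accuracy of kriging when the length scale is long. The proof identifies two useful properties of the rational quadratic kernel. Its spectral density decays no faster than exponentially, which makes kriging local on every design. Its polynomial tail then matches the decay of the kriging error, so the division in \eqref{eq:RK} does no harm.

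The results concern noise-free data. The constants are not explicit and depend on $d$, and the power of the logarithm in Theorem~\ref{thm:random} has not been optimized. The bounds hold for whatever hyperparameters are selected, but we have not shown that cross-validation finds the best length scale or gives inert inputs small weights. The Gaussian kernel has neither of the two properties above and remains open.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs of theoretical results}

We drop the boldface on points. We write $f\lesssim g$ for $f\le Cg$, with $C$ depending only on the quantities allowed in the statement being proved, and $f\asymp g$ for $f\lesssim g\lesssim f$. Let $\jb{x}=(1+|x|^2)^{1/2}$, and let $\F$ be the unitary Fourier transform. In the \textit{scaled coordinates} $\sqrt{w_k}\,x_k/\theta$, the kernel is $K(x-x')$ for a radial function $K$ that does not depend on $(\theta,\bw)$.

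\subsection{Proof of Proposition \ref{prop:identity}}

\begin{proof}
Let $u=\sum_ic_iu_i$ and $\mathbf Y=\operatorname{diag}(\by)$. Then
\[
\operatorname{diag}(\bR_\gamma\bc)\by=\mathbf Y\bR_\gamma\bc=\bR_\gamma\mathbf Y\bc+(\mathbf Y\bR-\bR\mathbf Y)\bc,
\]
and the $j$th entry of the last vector is $u(x_j)$. The numerator of \eqref{eq:RK} is thus $\br(x)^\top\mathbf Y\bc+\sum_j\lambda_j(x)u(x_j)$. Finally, $\br(x)^\top\mathbf Y\bc=m(x)\br(x)^\top\bc-u(x)$. The argument applies to any strictly positive definite kernel with positive values.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}

\subsubsection{Additional lemmas for Lemma \ref{lem:local}}

We use scaled coordinates and assume only the following.

\medskip\noindent\textbf{Condition (K).} The kernel $K(x)=\int e^{\ii\omega\cdot x}S(\omega)\,d\omega$ is a scale mixture of Gaussian correlation functions, $K(x)\lesssim\jb{x}^{-s}$ for some $s>d$, and $S(\omega')\lesssim S(\omega)$ whenever $|\omega-\omega'|\le1$.

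\medskip\noindent The rational quadratic kernel is a gamma mixture of Gaussians. Its spectral density is a multiple of $|\omega|^{p-d/2}$ times the modified Bessel function of the second kind of order $p-d/2$ \citep[Theorem 6.13]{Wendland}, so
\begin{equation}\label{eq:S}
S(\omega)\asymp\jb{\omega}^{p-(d+1)/2}e^{-|\omega|}.
\end{equation}
It satisfies (K) with $s=2p$. In this subsection, constants never depend on the design or on $\gamma$.

\begin{lemma}[Factorization of the spectral density]\label{lem:factor}
Under (K), $S=TS_0$ with the following properties. The function $S_0$ is positive, even and smooth, and all derivatives of $\log S_0$ of order at least one are bounded. Also $T\asymp1$, and the Fourier multiplier $T-1$ is convolution with a function that is $\mathcal O(\jb{x}^{-s})$.
\end{lemma}

\begin{proof}
The density $S$ is continuous and positive, and $S(\omega)=F(|\omega|^2)$ with $F(v)=\int e^{-tv}\mu(dt)$ for a positive measure $\mu$. For $r\ge1$,
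\[
r^j|F^{(j)}(r^2)|=\int(tr)^je^{-tr^2}\mu(dt)\le j!\,F(r^2-r)\le j!\,F((r-1)^2)\lesssim j!\,F(r^2).
\]
The chain rule gives $|\partial^\alpha S|\le C_\alpha S$ for $|\omega|\ge1$.

Take an even $\chi\in C_c^\infty$ with values in $[0,1]$ and $\chi=1$ for $|\omega|\le2$. Set $S_0=\chi+(1-\chi)S$. Then $|\partial^\alpha S_0|\le C_\alpha S_0$ everywhere, and $T=S/S_0\asymp1$. Moreover $T-1=(\chi/S_0)S-\chi/S_0$ with $\chi/S_0\in C_c^\infty$. Its convolution kernel is the convolution of $K$ with a Schwartz function, minus a Schwartz function.
\end{proof}

We work in the complex Hilbert space $\mathcal H=L^2(\R^d)\oplus\mathbb C^n$, viewed as a space of functions on the disjoint union of $\R^d$ and $\{1,\dots,n\}$. Define the position map by $\pi(x)=x$ on $\R^d$ and $\pi(i)=x_i$. For $j\in\mathbb Z^d$, let $\Pi_j$ be multiplication by the indicator of $\{\pi\in j+[0,1)^d\}$. Let $U_\xi$ be multiplication by $e^{-\ii\xi\cdot\pi}$. For a bounded operator $Q$, put
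\[
|Q|_s=\sup_{j,l\in\mathbb Z^d}\jb{j-l}^s\|\Pi_jQ\Pi_l\|.
\]
For $0\le t\le s$ and $x,x'\in\R^d$,
\begin{equation}\label{eq:conv}
\sum_{j\in\mathbb Z^d}\jb{j-x}^{-s}\jb{j-x'}^{-t}\lesssim\jb{x-x'}^{-t}.
\end{equation}
Indeed, terms with $|j-x'|\ge|x-x'|/2$ are $\lesssim\jb{x-x'}^{-t}\jb{j-x}^{-s}$. The other terms have $|j-x|\ge|x-x'|/2>|j-x'|$ and are $\lesssim\jb{x-x'}^{-t}\jb{j-x'}^{-s}$. Consequently $|QQ'|_s\lesssim|Q|_s|Q'|_s$. Also, if $\|\Pi_jf\|\le\jb{j-x}^{-s}$ for all $j$, then $\|\Pi_jQf\|\lesssim|Q|_s\jb{j-x}^{-s}$.

The next two lemmas are block versions of known facts. The first is the theorem of \citet{Jaffard}, with the proof by squaring used by \citet{Sun}. The second relates off-diagonal decay to smoothness under conjugation, an idea found in \citet{CT} and \citet{GK}. We include proofs because uniformity of the constants is essential.

\begin{lemma}[Inversion]\label{lem:inverse}
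Let $G$ be self-adjoint with $t_-I\le G\le t_+I$, where $t_->0$, and let $|G|_s\le M$. Then $|G^{-1}|_s\le C(d,s,t_-,t_+,M)$.
\end{lemma}

\begin{proof}
Suppose $\|Q\|\le1$ and $|Q|_s\le\beta$ with $\beta\ge1$. Since $\jb{j-l}^s\lesssim\jb{j-k}^s+\jb{k-l}^s$,
\[
|Q^2|_s\lesssim\beta\sum_{k\in\mathbb Z^d}\min(1,\beta\jb{k}^{-s})\lesssim\beta^{1+d/s}.
\]
Let $W=I-G/t_+$ and $\varrho=1-t_-/(2t_+)$, so that $\|W\|\le\varrho<1$. Applying the last bound repeatedly, starting from $Q=W/\varrho$, gives
\[
|W^{2^l}|_s\le\varrho^{2^l}\exp\{C(1+d/s)^l\}.
\]
This is summable in $l$ because $1+d/s<2$. The product $G^{-1}=t_+^{-1}\prod_{l\ge0}(I+W^{2^l})$ converges in operator norm. Hence $|G^{-1}|_s\le t_+^{-1}\prod_l(1+C|W^{2^l}|_s)$.
\end{proof}

\begin{lemma}[Smoothness implies decay]\label{lem:smooth}
Let $N\ge s$ be an integer. Suppose $\xi\mapsto U_\xi QU_\xi^*$ is $C^N$ in operator norm near $0$, and its derivatives at $0$ of orders $0,\dots,N$ have norm at most $M$. Then $|Q|_s\le C(d,N)M$.
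\end{lemma}

\begin{proof}
Fix $j,l$, and a coordinate $k$ that maximizes $|j_k-l_k|$. On operators $F$ from the range of $\Pi_l$ to the range of $\Pi_j$, define $\Delta F=\pi_kF-F\pi_k$. Centering $\pi_k$ on each of the two blocks shows that $\|\Delta F-(j_k-l_k)F\|\le\|F\|$.

For $F=\Pi_jQ\Pi_l$, the $N$th derivative of $\Pi_jU_\xi QU_\xi^*\Pi_l$ in $\xi_k$ at $0$ is $(-\ii\Delta)^NF$. If $|j_k-l_k|\ge2$, it follows that $(|j_k-l_k|-1)^N\|F\|\le M$. Otherwise use $\|F\|\le M$.
\end{proof}

Define the real function $\psi_x\in L^2(\R^d)$ by $\F\psi_x(\omega)=e^{-\ii\omega\cdot x}\sqrt{S_0(\omega)}$, and identify it with $(\psi_x,0)\in\mathcal H$. Let $v_i=(\psi_{x_i},\sqrt\gamma\,\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector. Let $T$ act as a Fourier multiplier on $L^2(\R^d)$ and as the identity on $\mathbb C^n$. Then $|T|_s\lesssim1$, and
\[
(T\psi_x,\psi_{x'})=K(x-x'),\qquad(T\psi_x,v_i)=K(x-x_i),\qquad(Tv_i,v_j)=[\bR_\gamma]_{ij},
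\]
where the inner product is linear in its first argument. The kriging residual at $x$ is represented by $\zeta_x=\psi_x-\sum_i\lambda_i(x)v_i$.

\begin{lemma}[Localization of the kriging residual]\label{lem:residual}
Under (K), for all $x\in\R^d$ and $j\in\mathbb Z^d$,
\[
\|\Pi_j\zeta_x\|\lesssim\sigma(x)\jb{j-x}^{-s}.
\]
Consequently, suppose $u(x)=(g,\psi_x)$ with $g\in L^2(\R^d)$, and $\|\Pi_jg\|\le M\jb{j-x_0}^{-t}$ for all $j$, where $0\le t\le s$. Then $|\mathcal Eu(x)|\lesssim M\sigma(x)\jb{x-x_0}^{-t}$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{v_1,\dots,v_n\}$, and let $f_x=(I-P)\psi_x$.

\emph{Step 1: decay of $P$.} Let $B_\xi$ act as the Fourier multiplier $b_\xi(\omega)=\{S_0(\omega+\xi)/S_0(\omega)\}^{1/2}$ on $L^2(\R^d)$ and as the identity on $\mathbb C^n$. By Lemma~\ref{lem:factor}, $B_\xi$ is bounded, positive and invertible. For $|\xi|\le1$ we have $b_\xi\asymp1$, and every derivative of $b_\xi$ in $\xi$ is bounded uniformly in $\omega$. Thus $\xi\mapsto B_\xi$ is smooth in operator norm. Since $U_\xi$ translates Fourier transforms by $\xi$,
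\begin{equation}\label{eq:modulate}
U_\xi\psi_x=e^{-\ii\xi\cdot x}B_\xi\psi_x,\qquad U_\xi v_i=e^{-\ii\xi\cdot x_i}B_\xi v_i.
\end{equation}
The scalar factors do not change a span, so $U_\xi V=B_\xi V$. The orthogonal projection onto this space can therefore be written in two ways:
\[
P_\xi:=U_\xi PU_\xi^*=B_\xi P\,(PB_\xi^2P+I-P)^{-1}PB_\xi.
\]
For $|\xi|\le1$, the operator being inverted is bounded below by a positive constant. The design enters the right side only through $P$, which has norm at most one and does not depend on $\xi$. Hence every derivative of $P_\xi$ at $0$ is bounded independently of the design and of $\gamma$. Lemma~\ref{lem:smooth} gives $|P|_s\lesssim1$.

\emph{Step 2: decay of $f_x$.} The vector $B_\xi P\psi_x$ lies in the range of $P_\xi$. By \eqref{eq:modulate},
\[
e^{\ii\xi\cdot x}U_\xi f_x=(I-P_\xi)B_\xi\psi_x=(I-P_\xi)B_\xi f_x.
\]
Apply $\Pi_j$ and differentiate $N$ times in $\xi_k$ at $0$. This gives $\|(\pi_k-x_k)^N\Pi_jf_x\|\le C_N\|f_x\|$ for every coordinate $k$. Taking $N\ge s$,
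\begin{equation}\label{eq:fx}
\|\Pi_jf_x\|\lesssim\|f_x\|\jb{j-x}^{-s}.
\end{equation}

\emph{Step 3: from $f_x$ to $\zeta_x$.} The equation $\bR_\gamma\boldsymbol\lambda=\br$ says that $PT\zeta_x=0$. Hence $(T\zeta_x,\zeta_x)=(T\zeta_x,\psi_x)=\sigma^2(x)$. Since $(I-P)\zeta_x=f_x$ and $T\asymp1$, we have $\|f_x\|\le\|\zeta_x\|\lesssim\sigma(x)$.

Let $G=PTP+I-P$. Then $0=PT\zeta_x=PTf_x+GP\zeta_x$, so
\[
\zeta_x=(I-G^{-1}PT)f_x.
\]
The operator $G$ is bounded above and below by positive constants, and $|G|_s\lesssim1$ by Step 1. Lemma~\ref{lem:inverse} gives $|I-G^{-1}PT|_s\lesssim1$. Together with \eqref{eq:fx}, this proves the first claim.

For the second claim, $|\mathcal Eu(x)|=|(g,\zeta_x)|\le\sum_j\|\Pi_jg\|\,\|\Pi_j\zeta_x\|$. Now apply \eqref{eq:conv}.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:local}}

\begin{proof}
In scaled coordinates, $|u(x+\ii\eta)|\le M\jb{x-x_0}^{-t}$ for $|\eta|\le\kappa$. Multiplying $u(z)$ by $\exp(-\varepsilon\sum_kz_k^2)$ increases $M$ by at most a factor $e^\varepsilon$. The quantity $\mathcal Eu(x)$ involves finitely many values of $u$, so we can let $\varepsilon\to0$ at the end. We may thus assume that $u$ has Gaussian decay in the strip.

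Let $\bar u(x)$ and $E(\omega)$ be the averages of $u(x+\ii\eta)$ and $e^{-\eta\cdot\omega}$ over the ball $|\eta|\le\kappa$. Shifting the contour gives $\F\bar u=E\,\F u$. We have $|\partial^\alpha E|\le E$, and $E(\omega)\gtrsim e^{\kappa'|\omega|}$ for a fixed $\kappa'\in(1/2,\kappa)$. By \eqref{eq:S} and Lemma~\ref{lem:factor}, $1/(E\sqrt{S_0})$ is a Schwartz function. Define $g$ by
\[
\F g=(2\pi)^{-d/2}\frac{\F\bar u}{E\sqrt{S_0}}.
\]
Fourier inversion gives $(g,\psi_x)=u(x)$. Since $g$ is the convolution of $\bar u$ with a fixed Schwartz function, $|g(x)|\lesssim M\jb{x-x_0}^{-t}$. Lemma~\ref{lem:residual} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:product}}

\begin{proof}
Let $L=L_{\theta,\bw}(m)$. In scaled coordinates, the gradient of $m$ has norm at most $\theta L$ on the convex set $|\Im z|<1$. For $|\eta|\le3/4$, it follows that
\[
|m(x+\ii\eta)-m(x_i)|\le\theta L\jb{x-x_i}.
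\]
The real part of $1+\sum_kz_k^2$ at $z=x+\ii\eta$ is $1+|x|^2-|\eta|^2$. So $K$ is holomorphic and has no zeros for $|\Im z|<1$, and $|K(x+\ii\eta)|\lesssim\jb{x}^{-2p}$ for $|\eta|\le3/4$. Lemma~\ref{lem:local} applies to $u_i$ with $t=2p-1$, $\kappa=3/4$, $x_0=x_i$ and $M\lesssim\theta L$. In the original coordinates, it gives
\[
|\mathcal Eu_i(x)|\lesssim L\,\sigma(x)\,R(x,x_i)\sqrt{\theta^2+\|x-x_i\|_\bw^2}.
\]
Substitute this into Proposition~\ref{prop:identity}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:necessary}}

We first record a scaled form of two classical estimates.

\begin{lemma}[Kriging variance]\label{lem:power}
Let $\gamma=0$ and $h\ge h_n$, and assume \eqref{eq:range}. For the rational quadratic kernel, $\|\sigma\|_\infty\lesssim e^{-2b\theta/h}$ with $b=b(d,p,\bar\theta,w_0)>0$. For the kernels of Theorem~\ref{thm:kernels}, $\|\sigma\|_\infty\lesssim(1+\theta/h)^{-\nu}$.
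\end{lemma}

\begin{proof}
Consider a fixed kernel, and a design with sufficiently small fill distance $h'$ in a fixed cube. On that cube, $\sigma\le e^{-b'/h'}$ for some $b'>0$ in the rational quadratic case (\citealp{MN}; \citealp[Theorem 11.22]{Wendland}), and $\sigma\lesssim(h')^\nu$ in the other case \citep{WS}.

In scaled coordinates, $\X$ is a box with sides at least $\ell_0=\sqrt{w_0}/\bar\theta$. Each point lies in a cube of side $\ell_0$ inside the box. If $h/\theta\le\ell_0/2$, every point of this cube is within $\sqrt d\,h/\theta$ of the center of a ball of radius $h/\theta$ contained in the cube. The design points in the cube therefore have fill distance at most $(1+\sqrt d)h/\theta$ there. Discarding the other points can only increase $\sigma$. This proves the claim for small $h/\theta$. Otherwise use $\sigma\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
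Choose distinct points $x_1,x_2,\dots$ with $h_n\lesssim n^{-1/d}$, and take $\bc=\mathbf e_1$. Let $I_n$, $\sigma_n$ and $R_n$ be the simple kriging interpolation operator, standard deviation and conditional covariance for the first $n$ points. Proposition~\ref{prop:identity} and the hypothesis give $|u_1-I_nu_1|\le M'\sigma_n$ on $\X$, with $M'=M\sqrt{1+\theta^2}$. The kriging update formula is
\[
I_{n+1}u_1-I_nu_1=\beta_nF_n,\qquad\beta_n=\frac{(u_1-I_nu_1)(x_{n+1})}{\sigma_n(x_{n+1})},\qquad F_n=\frac{R_n(\cdot,x_{n+1})}{\sigma_n(x_{n+1})}.
\]
Thus $|\beta_n|\le M'$. By Lemma~\ref{lem:power}, $|F_n|\le\sigma_n\lesssim\exp(-b'n^{1/d})$ on $\X$ for some $b'>0$.

In scaled coordinates, $F_n(z)=\int e^{\ii\omega\cdot z}g_n(\omega)S(\omega)\,d\omega$ for an exponential sum $g_n$ with $\int|g_n|^2S=1$. By the Cauchy--Schwarz inequality and \eqref{eq:S}, the $F_n$ are uniformly bounded on $|\Im z|\le r$ for each $r<1/2$.

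We use the two-constants theorem \citep{Ransford}. If a holomorphic function of one variable is bounded by $1$ on a horizontal strip and by $\varepsilon\le1$ on a real interval inside it, then it is bounded by $\varepsilon^a$ on a given compact subset of the strip. The exponent $a>0$ depends only on these three sets. Apply this to one variable at a time, on a product of strips contained in $|\Im z|\le r$. On every compact subset of $\{|\Im z|<1/2\}$, we obtain $|F_n|\lesssim\exp(-b''n^{1/d})$ for some $b''>0$.

Hence $I_1u_1+\sum_n\beta_nF_n$ converges on $\{|\Im z|<1/2\}$ to a holomorphic function that equals $u_1$ on $\X$. Since $K$ has no zeros there, $m=m(x_1)+u_1/K(\cdot-x_1)$ extends as claimed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:balanced}}

\subsubsection{Additional lemma for Theorem \ref{thm:balanced}}

Let $v(r)=\prod_k\min(1,r/\sqrt{w_k})$. Comparing balls with boxes shows that the volume $|B(x,r)|$ is comparable to $v(r)$ for $x\in\X$, with constants depending only on $d$. Also $v(r)\le(r/t)^dv(t)$ for $r\ge t$.

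\begin{lemma}[Weights of large balls]\label{lem:balls}
If $c_-\le c(B(x,h))\le c_+$ for all $x\in\X$, then for $r\ge h$,
\[
c_-\,v(r)/v(h)\lesssim c(B(x,r))\lesssim c_+\,v(r)/v(h),
\]
with constants depending only on $d$.
\end{lemma}

\begin{proof}
By Fubini's theorem,
\[
\sum_{x_i\in B(x,r)}c_i|B(x_i,h)|\le\int_{B(x,2r)}c(B(x',h))\,dx'\le c_+|B(x,2r)|.
\]
For $r\ge2h$, the left side is at least $\int_{B(x,r/2)}c(B(x',h))\,dx'\ge c_-|B(x,r/2)|$. For $h\le r<2h$, the lower bound is immediate.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:balanced}}

\begin{proof}
Let $\delta_i^2=\theta^2+\|x-x_i\|_\bw^2$ and $t=\max(\theta,h)$. The weights $a_i(x)$ are proportional to $c_i\delta_i^{-2p}$, and $\sum_ic_i\delta_i^{-2p}\gtrsim t^{-2p}c(B(x,t))$.

The points of $B(x,t)$ contribute at most $\sqrt2\,t$ to $D(x)$. By Lemma~\ref{lem:balls}, the shell $2^lt<\|x-x_i\|_\bw\le2^{l+1}t$ has weight $\lesssim A2^{ld}c(B(x,t))$. It is empty unless $2^lt<1$, because $\X$ has diameter one. Therefore
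\begin{equation}\label{eq:D}
D(x)\lesssim At\Big\{1+\sum_{l\ge0:\,2^lh<1}2^{l(d+1-2p)}\Big\}\lesssim A(1+\theta/h)\phi(h).
\end{equation}
Predicting from the nearest design point $x_i$ alone gives
\[
\sigma^2(x)\le1-\frac{R(x,x_i)^2}{1+\gamma}\le2p(h/\theta)^2+\gamma.
\]
Since also $\sigma\le1$, we have $(1+\theta/h)\sigma(x)\lesssim1+\sqrt\gamma\,\theta/h$. The first part follows from \eqref{eq:D} and Theorem~\ref{thm:product}. For the second, Lemma~\ref{lem:power} gives $(1+\theta/h)\sigma(x)\lesssim e^{-b\theta/h}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:det}}

\begin{lemma}[Balance of the RQK weights]\label{lem:regular}
Suppose every ball $B(x,h)$, $x\in\X$, contains between $2$ and $M$ design points. Suppose also that one of them is \emph{isolated}, meaning at distance at least $h/M$ from all other design points. Then, for every $\theta>0$, the RQK weights are $(h,CM^{2p+2})$-balanced, with $C=C(d,p)$. If every design point is isolated, then $\max_ic_i\le CM^{2p+1}\min_ic_i$.
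\end{lemma}

\begin{proof}
Let $N(x,r)$ be the number of design points in $B(x,r)$. Lemma~\ref{lem:balls} with unit weights gives $v(r)/v(h)\lesssim N(x,r)\lesssim Mv(r)/v(h)$ for $r\ge h$. Put
\[
t=\max(\theta,h),\qquad F=t^{-2p}\frac{v(t)}{v(h)},\qquad F_i=\sum_{j\ne i}(\theta^2+\|x_i-x_j\|_\bw^2)^{-p},
\]
so that $c_i=\theta^{-2p}/F_i$. Since $N(x_i,t)\ge2$, every $i$ satisfies $F_i\ge(2t^2)^{-p}N(x_i,t)/2\gtrsim F$. If $x_i$ is isolated, then
\[
F_i\le(M/t)^{2p}N(x_i,t)+\sum_{l\ge0}(2^lt)^{-2p}N(x_i,2^{l+1}t)\lesssim M^{2p+1}F,
\]
where we used $2p>d$. Hence $M^{-2p-1}\lesssim\theta^{2p}F\,c(B(x,h))\lesssim M$ for every $x$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:det}]
In case (i), $|B(x,h_n)|\le c(B(x,2h_n))\le|B(x,3h_n)|$, so $\bc$ is $(2h_n,C)$-balanced.

In case (ii), let $r_i$ be the distance from $x_i$ to its nearest neighbor. The midpoint of these two points is at distance at least $r_i/2$ from every design point, so $r_i\le2h_n$. Every ball of radius $3h_n$ thus contains two design points. By packing, it contains at most $M=(1+3\rho)^d$ of them. Also $r_i\ge2q_n\ge3h_n/M$. Lemma~\ref{lem:regular} applies with $h=3h_n$, and every point is isolated.

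In both cases, Theorem~\ref{thm:balanced} gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Let $N=\lceil n^{1/d}\rceil$. The real trigonometric polynomials of period one and degree at most $N$ in each variable form a space of dimension $(2N+1)^d>n$. Some element $g$ vanishes on the design and has $\|g\|_\infty=1$. Bernstein's inequalities give $|\partial_kg(z)|\le2\pi N\exp(2\pi N\sum_j|\Im z_j|)$, so $L_{\theta,\bw}(g)\le CNe^{CN\theta}$. The functions $\pm g/(CNe^{CN\theta})$ produce the same data. This proves the first part.

For the second part, let $x$ be the midpoint between the design point closest to the origin and its nearest neighbor. Then $\|x\|_\bw\le2h_n$, and $x$ is at distance at least $q_n$ from the design. By Proposition~3 of \citet{SJ}, $\mRQK(x)\to\sum_ia_i^0y_i$ as $\theta\to0$. The weights $a_i^0$ sum to one and are proportional to $\|x-x_i\|_\bw^{-2p}/\sum_{j\ne i}\|x_i-x_j\|_\bw^{-2p}$.

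By packing, these denominators and $\sum_i\|x-x_i\|_\bw^{-2p}$ are all comparable to $h_n^{-2p}$. Hence $a_i^0\asymp(h_n/\|x-x_i\|_\bw)^{2p}$. For dyadic $r$ with $Ch_n\le r\le1/2$, the cube $(r,2r]^d$ contains $\gtrsim(r/h_n)^d$ design points. Each has $y_i\ge r$ and $\|x-x_i\|_\bw\lesssim r$. Since all $y_i$ are nonnegative,
\[
\sum_ia_i^0y_i\gtrsim h_n^{2p-d}\sum_rr^{d+1-2p}\gtrsim\phi(h_n)
\]
for small $h_n$. On the other hand, $m(x)\lesssim h_n=o(\phi(h_n))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:analytic}}

\begin{proof}
We approximate $m$ by a band-limited function and control the remainder with a crude stability bound.

\emph{Step 1: stability.} For a design with separation distance $q$ in scaled coordinates, the smallest eigenvalue of $\bR$ satisfies
\[
\lambda_{\min}\gtrsim M^d\inf_{|\omega|\le2M}S(\omega)\qquad\text{for every }M\ge C_d/q
\]
\citep[Theorem 12.3]{Wendland}. Take $M=\max(1,C_d\theta/q_n)$. By \eqref{eq:S}, $\lambda_{\min}\gtrsim e^{-C_1\theta/h_n}$ with $C_1=C_1(d,p,\rho)$.

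Apply Proposition~\ref{prop:identity} to a bounded function $f$, with RQK predictor $\hat f$ and $u=\sum_ic_iu_i$. We have
\[
|u(x)|\le2\|f\|_\infty\br(x)^\top\bc,\qquad|u(x_j)|\le2n\|f\|_\infty\max_ic_i,\qquad\sum_j|\lambda_j(x)|\le\frac{\sqrt n\,\br(x)^\top\bc}{\lambda_{\min}\min_ic_i}.
\]
By Lemma~\ref{lem:regular} and the proof of Corollary~\ref{cor:det}, $\max_ic_i\lesssim\min_ic_i$. Also $n\lesssim h_n^{-d}$ and $h_n\le1$. Therefore
\begin{equation}\label{eq:stable}
\|\hat f-f\|_\infty\lesssim h_n^{-2d}e^{C_1\theta/h_n}\|f\|_\infty.
\end{equation}

\emph{Step 2: approximation.} Let $m$ be holomorphic and bounded within distance $3\delta$ of $\X$ in $\mathbb C^d$. We use the cutoff functions of Ehrenpreis \citep[Section 8.4]{Hormander}. Fix a smooth $\chi$ that equals one within distance $\delta/2$ of $\X$ and vanishes beyond distance $\delta$. Let $\chi_N$ be its convolution with $N$ copies of a standard mollifier of radius $\delta/(2N)$. Then $\chi_N=1$ on $\X$, and $\chi_N$ vanishes beyond distance $3\delta/2$.

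For $i\le d+2$ and $j\le N$, both $\partial_k^{i+j}\chi_N$ and $\partial_k^{i+j}m$ are $\lesssim(C_dN/\delta)^j$ on the support of $\chi_N$. For the first, put $i$ derivatives on $\chi$ and one on each of $j$ mollifiers. For the second, apply Cauchy's estimate to $\partial_k^im$ and use $j!\le N^j$. Leibniz's rule and integration by parts now give
\[
|\F(\chi_Nm)(\xi)|\lesssim\jb{\xi}^{-d-2}\min\Big\{1,\Big(\frac{C_2N}{\delta|\xi|}\Big)^N\Big\},\qquad C_2=C_2(d).
\]
Define $m_N$ by restricting this Fourier transform to $|\xi|\le eC_2N/\delta$. With $C_3=eC_2/\sqrt{w_0}$,
\[
\|m-m_N\|_\infty\lesssim e^{-N},\qquad L_{\theta,\bw}(m_N)\lesssim e^{C_3\theta N/\delta}.
\]

\emph{Step 3: choice of $N$.} Let $b$ be the constant of Corollary~\ref{cor:det}, and take
\[
N=\lceil(C_1+b)\theta/h_n+(2d+1)\log(1/h_n)\rceil.
\]
The predictor is linear in the data. Applying Corollary~\ref{cor:det} to $m_N$ and \eqref{eq:stable} to $m-m_N$ gives
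\[
\|\mRQK-m\|_\infty\lesssim\phi(h_n)\exp\Big\{-\frac{\theta}{h_n}\Big(b-\frac{C_3Nh_n}{\delta}\Big)\Big\}+h_ne^{-b\theta/h_n}.
\]
Suppose $C_3(C_1+b)\bar\theta/\delta\le b/4$. Then $C_3Nh_n/\delta\le b/2$ for small $h_n$, and the theorem follows with $b/2$ in place of $b$. When $h_n$ is bounded below, \eqref{eq:stable} suffices.

The same $b$ serves for all $\bar\theta\le1$, so the supposition holds for small $\bar\theta$. If $m$ is entire, it holds for any $\bar\theta$ once $\delta$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

\begin{proof}
Let $\ell=C_0\log n$, with $C_0\ge1$ chosen below. A dyadic box is a product of dyadic subintervals of $[0,1]$. Let $\mathcal Q$ be the family of dyadic boxes with volume in $[2^{-d}\ell/n,\ell/n]$. For large $n$, it has at most $n(1+\log_2n)^d$ members. For $Q\in\mathcal Q$ with sides $s_1,\dots,s_d$, let $Q^+$ be the concentric box with tripled sides, intersected with $\X$.

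\emph{Step 1: an event that does not involve $\bw$.} In this step, constants other than $C_0$ depend only on $d$ and the bounds on the density. By Chernoff's inequalities, there are $\alpha_1,\alpha_2,\alpha_3>0$ such that, with probability at least $1-2e^{-\alpha_3\ell}$, $Q$ contains at least $\alpha_1\ell$ points and $Q^+$ contains at most $\alpha_2\ell$ points.

Fix a coordinate $k$ and $\varepsilon\in(0,1)$. Call a design point in $Q^+$ \emph{crowded} if its $k$th coordinate is within $\varepsilon s_k/\ell$ of that of another design point in $Q^+$. Condition on the number of points in $Q^+$, assumed to be at most $\alpha_2\ell$, and reveal them one at a time. They are i.i.d., and their $k$th coordinates have density at most $C/s_k$. Given the past, each new point is thus crowded on arrival with probability at most $2C\alpha_2\varepsilon$.

The probability of at least $\alpha_1\ell/4$ such arrivals is at most $2^{\alpha_2\ell}(2C\alpha_2\varepsilon)^{\alpha_1\ell/4}$. This is at most $e^{-\ell}$ for a small constant $\varepsilon$. Only such arrivals create crowded points, and each creates at most three: the new point and one on each side. Outside the exceptional events, $Q$ therefore contains a point that is not crowded. For large $C_0$, a union bound gives these conclusions for all $Q\in\mathcal Q$ and all $k$ with probability at least $1-1/n$.

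\emph{Step 2: balance for every $\bw$.} Work on this event, and let $H$ solve $v(H)=\ell/n$. Since $v(r)=\min_J\prod_{k\in J}(r/\sqrt{w_k})$, we have $h_\bw\le H\le C_0h_\bw$. Let $s_j$ be the largest power of two not exceeding $\min(1,H/\sqrt{w_j})$. The dyadic boxes with these sides belong to $\mathcal Q$ and have diameter at most $h=\sqrt d\,H$. If $s_j<1$, then $\sqrt{w_j}\,s_j>H/2$. Fix $k$ with $s_k<1$, which exists because $\ell<n$.

Every ball $B(x,h)$ contains one of these boxes $Q$ and is covered by a bounded number of them. It thus contains between $2$ and $C\ell$ design points. Take a point of $Q$ that is not crowded in coordinate $k$. Its distance to the other design points in $Q^+$ is at least $\varepsilon H/(2\ell)$. A design point outside $Q^+$ differs from it by more than $s_j$ in some coordinate with $s_j<1$, and so is at distance at least $H/2$.

Lemma~\ref{lem:regular} applies with $M\lesssim\log n$, for all $\bw$ and $\theta$ at once. Since $h\asymp h_\bw$, Theorem~\ref{thm:balanced} gives both claims.
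\end{proof}

\subsection{Proof of Theorem \ref{thm:kernels}}

\begin{proof}
Condition (K) holds with $s=2p$ in the first part and $s=d+2$ in the second. We use the notation of Lemma~\ref{lem:residual}.

First let $m(x)=e^{\ii\xi\cdot x}$ in scaled coordinates. By \eqref{eq:modulate}, $e^{\ii\xi\cdot x}K(x-x_i)=(U_\xi^*B_\xi^{-1}T\psi_{x_i},\psi_x)$. Hence $u_i(x)=(g,\psi_x)$ with
\[
g=U_\xi^*(B_\xi^{-1}-I)T\psi_{x_i}+(U_\xi^*-e^{\ii\xi\cdot x_i}I)T\psi_{x_i}.
\]
Since $S_0\asymp\jb{\omega}^{-2\nu-d}$, we have $1/b_\xi\lesssim\jb{\xi}^{\nu+d/2}$. By Lemma~\ref{lem:factor}, $|\log b_\xi|\lesssim|\xi|$, and each derivative of $\log b_\xi$ in $\omega$ is $\lesssim\min(1,|\xi|)$. So $1/b_\xi-1$ and each of its derivatives in $\omega$ are $\lesssim|\xi|\jb{\xi}^{\nu+d/2}$. Conjugating a Fourier multiplier by $U_{\xi'}$ translates it by $\xi'$, so Lemma~\ref{lem:smooth} gives $|B_\xi^{-1}-I|_s\lesssim|\xi|\jb{\xi}^{\nu+d/2}$.

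Next, \eqref{eq:fx} for the empty design and $|T|_s\lesssim1$ give $\|\Pi_jT\psi_{x_i}\|\lesssim\jb{j-x_i}^{-s}$. On the range of $\Pi_j$, the operator $U_\xi^*-e^{\ii\xi\cdot x_i}I$ has norm $\lesssim|\xi|\jb{j-x_i}$. Therefore $\|\Pi_jg\|\lesssim|\xi|\jb{\xi}^{\nu+d/2}\jb{j-x_i}^{1-s}$, and Lemma~\ref{lem:residual} yields
\[
|\mathcal Eu_i(x)|\lesssim|\xi|\jb{\xi}^{\nu+d/2}\sigma(x)\jb{x-x_i}^{1-s}.
\]

A general $m$ has an extension to $H^\tau(\R^d)$ with comparable norm. By the Cauchy--Schwarz inequality, $\int\jb{\xi}^{\nu+d/2+1}|\F m(\xi)|\,d\xi\lesssim\|m\|_{H^\tau}$. Passing to scaled coordinates multiplies the length of a frequency by at most $\theta/\sqrt{w_0}$. Integrating over frequencies gives, in the original coordinates,
\begin{equation}\label{eq:finite}
|\mathcal Eu_i(x)|\lesssim\|m\|_{H^\tau}\,\theta\,\sigma(x)\big(1+\|x-x_i\|_\bw^2/\theta^2\big)^{(1-s)/2}.
\end{equation}

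\emph{Part 1.} Since $K\asymp\jb{\cdot}^{-s}$, \eqref{eq:finite} and Proposition~\ref{prop:identity} give the product bound. The weights $a_i(x)$ are comparable to those of the rational quadratic kernel, so \eqref{eq:D} still holds. Combining it with Lemma~\ref{lem:power} gives the rate.

\emph{Part 2.} Normalize $\|m\|_{H^\tau}=1$. The unit weights are $(h_n,(1+\rho)^d)$-balanced. Let $\varepsilon\in(0,1)$ be a small constant.

Suppose $\theta\ge\varepsilon h_n$, and put $t=\max(\theta,h_n)$. Then $\br(x)^\top\mathbf 1\ge K(1/\varepsilon)\,c(B(x,t))$. Summing \eqref{eq:finite} over shells with Lemma~\ref{lem:balls} gives $\sum_i|\mathcal Eu_i(x)|\lesssim\theta\sigma(x)\,c(B(x,t))$, because $s-1>d$. The error is thus $\lesssim\theta\sigma(x)$, and Lemma~\ref{lem:power} gives the claim.

Suppose $\theta<\varepsilon h_n$. By packing and $K(r)\lesssim r^{-d-2}$, for every $j$,
\[
\sum_{i\ne j}R(x_i,x_j)\big(1+\|x_i-x_j\|_\bw/h_n\big)\le C\varepsilon^{d+2}\le\tfrac12,
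\]
where the last inequality fixes $\varepsilon$. The Neumann series gives $\sum_j|\lambda_j(x)|\le2\,\br(x)^\top\mathbf 1$. Since $m$ is Lipschitz, the same display gives $|\sum_iu_i(x_j)|\lesssim h_n$. By Proposition~\ref{prop:identity}, the error is $\lesssim h_n+\sum_ia_i(x)\|x-x_i\|_\bw$.

The Mat\'ern kernel satisfies $K(r)\asymp(1+r)^{\nu-1/2}e^{-ar}$ for some $a>0$. Hence $K(r)/K(r')\lesssim(r'/r)^{d+2}$ for $r\ge r'\ge1$. Since $\br(x)^\top\mathbf 1\ge K(h_n/\theta)$,
\[
\sum_ia_i(x)\|x-x_i\|_\bw\lesssim h_n+h_n\sum_{i:\,\|x-x_i\|_\bw>h_n}\Big(\frac{h_n}{\|x-x_i\|_\bw}\Big)^{d+1}\lesssim h_n.
\]
This completes the proof.
\end{proof}

\end{document}
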